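# False Discovery Rates in Dense Networks: The Capacity of Edge Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoff filters control the false discovery rate in finite samples when the signs of the null statistics are independent fair coins. We determine what statistics with this property can achieve for the edges of a Gaussian graphical model. However they are built, their expected number of discoveries is bounded by an explicit capacity of the network. With $n$ samples from a well-conditioned model, they find at most order $n^{2/3}$ edges per node, and their power can vanish even when plain thresholding recovers the whole graph. We then construct sign-flip statistics that are valid for every covariance matrix and attain the capacity, up to constants, on the edges above the noise level. These statistics do not come from swapping originals with knockoff copies, and we prove that every construction that does come from swaps can need more samples by a logarithmic factor.

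## 1 Introduction

Brain regions, genes, and microbial taxa interact in networks that can have many connections per node. Gaussian graphical models encode such a network in the zeros of a precision matrix. We observe $X\in\mathbb R^{n\times p}$, $p\ge3$, with independent rows from $\mathcal N_p(0,\Sigma)$, and we write $\Omega:=\Sigma^{-1}$ and $S:=X^\top X$. Among the $m:=p(p-1)/2$ unordered pairs $e=\{i,j\}$, the edges are $\mathcal E:=\{e:\Omega_e\ne0\}$. An estimate $\widehat{\mathcal E}$ is judged by

$$
\operatorname{FDR}:=\mathbb E\,\frac{|\widehat{\mathcal E}\setminus\mathcal E|}{|\widehat{\mathcal E}|\vee1},
\qquad
\operatorname{Power}:=\mathbb E\,\frac{|\widehat{\mathcal E}\cap\mathcal E|}{|\mathcal E|\vee1}.
$$

Yu, Kaufmann, and Lederer (2021) proposed to let each sample partial correlation compete with a simulated fake edge. The competition gives a signed statistic $W_e$, and the estimate is $\widehat{\mathcal E}=\{e:W_e\ge\hat t\}$, where

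$$
\hat t:=\min\Bigl\{t\in\{|W_e|\}_e\setminus\{0\}:\ \frac{\iota+\#\{e:W_e\le-t\}}{\#\{e:W_e\ge t\}\vee1}\le q\Bigr\}
$$

and $\min\emptyset:=\infty$. The choices $\iota=0$ and $\iota=1$ are called KO and KO+. If the law of $W$ is unchanged by flipping the sign of any null entry, then KO+ has $\operatorname{FDR}\le q$ (Barber and Candès, 2015; Candès et al., 2018).

Independent fake edges do not provide this joint symmetry. Yu et al. argue for the symmetry of one entry at a time, and they leave FDR control for general $\Sigma$ and the case $p>n$ open. Li and Maathuis (2021) noted a gap in that proof. They obtained the symmetry within the neighborhood of each node, but not across the graph. This leaves the basic question: can any choice of fake edges, or any other statistic, have the joint symmetry and still be powerful?

We make three contributions.

1. We bound the discoveries of every such statistic by an explicit capacity (Theorem 3.1). The bound also covers signs with bounded odds and the Benjamini–Hochberg procedure with independent null p-values.
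2. We construct a jointly symmetric statistic that attains the capacity, up to constants, on edges above the noise level (Theorem 3.2). When all edges are above that level, exact recovery is governed by the spectral norm of the matrix of *reciprocal* edge weights (Theorems 3.2 and 3.3).
3. We prove that sign-flip statistics are strictly more powerful than statistics based on swaps (Theorem 3.4).

**Related literature.** Drton and Perlman (2007) treat edge selection as a multiple testing problem, and Liu (2013) proves asymptotic FDR control for sparse graphs. Li and Maathuis (2021) and Fithian and Lei (2022) obtain finite-sample control by adapting the thresholds to the dependence. Barber, Candès, and Samworth (2020) and Zhang (2026) study the knockoff threshold without exact symmetry.

The closest negative result is due to Li and Fithian (2021). They show that fixed-X knockoffs in regression fail when the least-squares estimates are strongly correlated. Our barrier is not tied to a construction, and it occurs even when the covariance of the sufficient statistic $S$ is well conditioned.

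Our proofs use products of e-values (Vovk and Wang, 2021). The density ratio in our construction is in the spirit of Bates et al. (2021). Our use of signed mixtures of product measures has a counterpart in the theory of no-signalling models (Abramsky and Brandenburger, 2011).

**Outline of the paper.** Section 2 gives an example. Section 3 contains the construction and the theorems, and Section 4 discusses their scope. The appendix provides intuition and all proofs.

## 2 Motivation

Let $A$ be a $d\times d$ Hadamard matrix, and let $\Omega$ be block diagonal with blocks

$$
\begin{pmatrix}I&\rho A\\ \rho A^\top&I\end{pmatrix},\qquad \rho:=\frac1{2\sqrt d}.
$$

We call this a Hadamard network. Every node has degree $d$, every edge has weight $\pm\rho$, and the eigenvalues of $\Omega$ are $1/2$ and $3/2$.

Suppose that $d$ is a fixed fraction of $p$. Our results give the following sample sizes for recovering the graph with high probability, up to constants.

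| Method | Sample size |
|---|---|
| Thresholding the inverse sample covariance | $p\log p$ suffices |
| KO+ with the best sign-flip statistic | $p^{3/2}$ is necessary and sufficient |
| KO+ with the best swap-based statistic | $p^{3/2}\log p$ is necessary and sufficient |

For $p\log p\ll n\ll p^{3/2}$, thresholding finds every edge, while the power of every sign-flip statistic tends to zero.

The difficulty is not special to this example. The simulations of Yu et al. use $n=2p$, a fixed edge density, and a fixed condition number. Along any sequence of models with this scaling, Corollary 3.5 bounds the power of every sign-flip statistic by $O(p^{-1/3})$.

## 3 Method

We first define the classes of statistics and the capacity. We then describe our construction and state the results.

### 3.1 Sign Flips and Capacity

Statistics may use auxiliary randomness. Each condition below is required for every positive definite $\Omega$ and every pair $e$ with $\Omega_e=0$.

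- $W$ is a **sign-flip statistic** if its law is unchanged when $W_e$ is replaced by $-W_e$.
- $W$ is **$\Gamma$-fair** if $\mathbb P(W_e>0\mid |W_e|,W_{-e})\le\Gamma\,\mathbb P(W_e<0\mid |W_e|,W_{-e})$.
- P-values $(P_e)_e$ are **conditionally valid** if $\mathbb P(P_e\le\alpha\mid P_{-e})\le\alpha$ for all $\alpha\in[0,1]$.

Sign-flip statistics are $1$-fair. Knockoff methods derive the sign-flip property from a symmetry of augmented data, which we formalize as follows. The statistic $W$ is **swap-based** if there are a statistic $\xi$ that determines $(S,W)$ and commuting measurable involutions $\tau_e$ of its range with two properties: $\tau_e$ negates $W_e$ and fixes $W_{-e}$, and $\tau_e\xi$ has the law of $\xi$ whenever $\Omega_e=0$.

We write $\|\cdot\|$ for the spectral norm. For $z\in[0,1]^{\mathcal E}$, let $H(z)$ be the symmetric matrix with entries $z_e/|\Omega_e|$ on the edges and zeros elsewhere. The **capacity** of a set $\mathcal F\subset\mathcal E$ is

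$$
\kappa(\mathcal F):=\max\Bigl\{\sum_{e\in\mathcal F}z_e:\ z\in[0,1]^{\mathcal E},\ \|H(z)\|\le n\Bigr\}.
$$

We put $\kappa:=\kappa(\mathcal E)$ and $\Lambda:=\|H(\mathbf 1)\|$, so that $\kappa=|\mathcal E|$ exactly when $\Lambda\le n$. Every feasible $z$ satisfies $\mathbf 1^\top H(z)\mathbf 1\le np$, and hence

$$
\kappa\le\frac{npt}{2}+\#\{e:|\Omega_e|>t\}\qquad\text{for all }t>0. \tag{1}
$$

### 3.2 The Strategy

Assume $n\ge4p$ and fix $M\ge1$. The choice of $M$ affects power but not validity. With constants $c_0,C_0>0$ that depend only on $M$, set

$$
\theta:=C_0\sqrt{\frac{\log p}{n}},\qquad L:=c_0n,\qquad J:=\lceil3\log p\rceil.
$$

*Step 1: Choosing candidate edges.* Take two disjoint subsamples of size $n':=\lfloor n/2\rfloor$ with Gram matrices $S_1,S_2$. Put $k:=(n'-p-1)/2$ and $\widetilde\Omega:=2kS_1^{-1}$. The candidates are the pairs with $|\widetilde\Omega_e|\ge7\theta/8$; if $\theta>M$, we take no candidates. Each candidate gets the step size $h_e:=3/\widetilde\Omega_e$.

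Let $D$ be a largest set of candidates for which the symmetric matrix $H_D$ with entries $|h_e|\mathbf 1\{e\in D\}$ satisfies $\|H_D\|\le L$. Ties are broken by a fixed rule.

*Step 2: Constructing balanced weights.* The vector $\pi:=\sum_{r\ge0}(H_D/(2L))^r\mathbf 1$ is positive. The numbers $w_{ij}:=(H_D)_{ij}\pi_j/\pi_i$ satisfy $\sum_jw_{ij}\le2L$.

At each node $i$, we form groups from the pairs of $D$ that contain $i$. One group consists of all these pairs. The others are

$$
G_{i,0}:=\{\{i,j\}:w_{ij}>L/J\},\qquad
G_{i,r}:=\{\{i,j\}:2^{-r}L/J<w_{ij}\le2^{1-r}L/J\}\quad(r\ge1).
$$

Let $\mathcal G$ be the indexed family of nonempty groups. Each pair in $D$ lies in four of them.

For $x\in\{0,\dots,J\}^D$, write $x(G):=\sum_{e\in G}x_e$ and $|x|:=x(D)$. Lemma B.2 gives explicit weights $\mu(x,\sigma)\ge0$, where $\sigma\in\{\pm1\}^D$, with three properties:

- **(W1)** For each $e\in D$, the sum of $\mu(x,\sigma)$ over $x_e$ does not depend on $\sigma_e$.
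- **(W2)** If $\mu(x,\sigma)>0$, then $x(G)\le25(|G|+J)$ for all $G\in\mathcal G$.
- **(W3)** $\mu(0,\mathbf 1)=1$ and $\sum_{x,\sigma}\mu(x,\sigma)\exp(-|x|)\le1+1/p$.

*Step 3: Drawing the signs.* Let $\Delta(x)$ be the symmetric matrix with entries $h_ex_e$ on $D$ and zeros elsewhere. Put $f(R):=(\det R)^k$ if $R\succ0$ and $f(R):=0$ otherwise. Define

$$
\mathcal R:=\bigl\{R\succ0:\ f(R+\Delta(x))\ge \exp(|x|)f(R)\text{ whenever }\mu(x,\sigma)>0\text{ for some }\sigma\bigr\}.
$$

Given the data, draw $(x,\sigma)$ with probability

$$
\frac{\mu(x,\sigma)}{1+1/p}\cdot\frac{f(S_2-\Delta(x))}{f(S_2)}\cdot\mathbf 1\{S_2-\Delta(x)\in\mathcal R\}. \tag{2}
$$

These probabilities sum to at most one, by (W3) and the definition of $\mathcal R$. Set $W_e:=\sigma_e$ on $D$ and $W_e:=0$ elsewhere. With the remaining probability, set $W:=0$. Finally, apply KO+ to $W$.

### 3.3 Mathematical Support

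The first theorem applies to all constructions and all dimensions. Its condition on the variances only fixes the scale.

**Theorem 3.1 (Capacity barrier).** *Let $q\in(0,1)$, $\Gamma\in[1,1/q)$, and $M\ge1$. Let $\widehat{\mathcal E}$ be the output at level $q$ of either*

1. *KO or KO+ applied to a $\Gamma$-fair statistic, or*
2. *the procedure of Benjamini and Hochberg (1995) applied to conditionally valid p-values.*

*There is a constant $C=C(q,\Gamma,M)$ such that, for all $n,p$ and every $\Omega$ with $\max_i\Sigma_{ii}\le M$,*

$$
\mathbb E|\widehat{\mathcal E}|\le C(\kappa+1).
$$

The second theorem matches this bound on the edges above the noise level, $\mathcal E_\theta:=\{e:|\Omega_e|\ge\theta\}$.

**Theorem 3.2 (Exact FDR control at capacity).** *For every $M\ge1$, there are $c_0,C_0,c>0$ such that the following holds for $n\ge4p$.*

1. *The statistic of Section 3.2 is a sign-flip statistic. Hence KO+ has $\operatorname{FDR}\le q$ for every positive definite $\Sigma$.*
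2. *Suppose that the eigenvalues of $\Omega$ lie in $[1/M,M]$. With probability at least $1-3/p$, the statistic $W$ is the indicator of a set $D\subset\mathcal E$ with $|D|\ge\lfloor c\,\kappa(\mathcal E_\theta)\rfloor$. If also $\mathcal E_\theta=\mathcal E$ and $\Lambda\le cn$, then $D=\mathcal E$ on the same event.*

On that event, KO+ returns $D$ as soon as $|D|\ge1/q$. The next theorem shows that the conditions $n\gtrsim p$ and $n\gtrsim\Lambda$ are both necessary.

**Theorem 3.3 (Limits of exact recovery).** *Let $W$ be a sign-flip statistic.*

1. *If $n\le p-2$, then KO+ satisfies $\mathbb P(\widehat{\mathcal E}\ne\emptyset)\le q$ for every $\Omega$.*
2. *If $M\ge1$, $\|\Sigma\|\le M$, $\min_{e\in\mathcal E}|\Omega_e|\ge1/n$, and $\Lambda\ge16Mn$, then $\mathbb P(W_e>0\text{ for all }e\in\mathcal E)\le2/3$.*

Swap-based statistics face a stricter limit.

**Theorem 3.4 (The price of swaps).**

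1. *Let $W$ be swap-based, $\max_i\Sigma_{ii}\le M$, and $|\mathcal E|\ge2$. If*
$$
8Mnp\max_e|\Omega_e|\le|\mathcal E|\log|\mathcal E|,
$$
*then $\mathbb P(W_e>0\text{ for all }e\in\mathcal E)\le2/3$.*
2. *In the setting of Theorem 3.2, part 2, there is a swap-based statistic that equals the indicator of $\mathcal E$ with probability at least $1-3/p$ whenever $\mathcal E_\theta=\mathcal E$ and $\Lambda\log p\le cn$.*

Together, these results give the following picture. The constants depend only on $q$, $\Gamma$, and $M$.

**Corollary 3.5.** *Suppose that the eigenvalues of $\Omega$ lie in $[1/M,M]$, where $M\ge2$.*

1. *Every procedure in Theorem 3.1 satisfies $\mathbb E|\widehat{\mathcal E}|\le Cp\,n^{2/3}$. This order is attained.*
2. *Let $p$ be large, let $n\ge4p$, and let the graph be $d$-regular with $d\ge1$ and $\theta\le\rho\le|\Omega_e|\le2\rho$ on its edges. The largest power of KO+ over all sign-flip statistics is of order*
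$$
\min\{1,\ n\rho/d\}.
$$
*Up to constants, exact recovery with probability at least $3/4$ is possible if and only if $n\gtrsim d/\rho$. For swap-based statistics, the condition is $n\gtrsim d\log p/\rho$.*

## 4 Discussion

The fake-edge program can be carried out with exact validity for every covariance matrix, but only up to the capacity of the network. For dense, well-conditioned networks with $n$ proportional to $p$, no choice of fake edges gives both joint symmetry and nonvanishing power. For $p\ge n+2$, joint symmetry rules out nontrivial power altogether.

Requiring the symmetry only for $\Omega$ near the identity would not help. Expectations of bounded statistics are real analytic on the convex set $\{\Omega\succ0:\Omega_e=0\}$, so the symmetry extends to that whole set. The barrier is also not specific to Gaussian data. Its proof only needs the model to be closed under tilting by $\exp(-t\,v^\top Sv/2)$, so Theorem 3.1 holds with $M=1$ for Ising models with interaction matrix $-\Omega$.

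Our results have limits. The constants are not sharp, and the matching construction covers only edges above $\sqrt{\log p/n}$. That construction is meant to establish the optimal rate, and we make no claim about its computational cost. The barrier does not restrict methods that account for dependence in their thresholds or whose symmetry is only asymptotic. In particular, it does not decide whether the original KO scheme controls the FDR for some other reason.

## References

Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13, 113036.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

Barber, R. F., Candès, E. J., and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48, 1409–1431.

Bates, S., Candès, E., Janson, L., and Wang, W. (2021). Metropolized knockoff sampling. *J. Amer. Statist. Assoc.* 116, 1413–1427.

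Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Drton, M. and Perlman, M. D. (2007). Multiple testing and error control in Gaussian graphical model selection. *Statist. Sci.* 22, 430–449.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Li, J. and Maathuis, M. H. (2021). GGM knockoff filter: false discovery rate control for Gaussian graphical models. *J. R. Stat. Soc. B* 83, 534–558.

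Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41, 2948–2978.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49, 1736–1754.

Yu, L., Kaufmann, T., and Lederer, J. (2021). False discovery rates in biological networks. *AISTATS*. arXiv:1907.03808.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## A Further Intuition

The likelihood depends on $S_e$ through the factor $\exp(-\Omega_eS_e)$. To distinguish an edge of weight $\rho$ from its fake counterpart, the two values of $S_e$ must therefore differ by about $1/\rho$. Under the empty graph, all combinations of true and fake values are equally plausible, so all of them must be Gram matrices. With $d$ such differences per node, the worst combination lowers an eigenvalue by about $d/\rho$. The eigenvalues are of order $n$, which explains the condition $d/\rho\lesssim n$.

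With swaps, the signs are conditionally independent even on true edges. Getting all of them right requires differences of order $(\log p)/\rho$. Our construction also uses these long steps, but only while few signs in a group are negative. It cuts off the other configurations by a signed telescoping sum that preserves the symmetry. A small amount of purely random signs then restores positivity.

## B Proofs

We first prove the barrier, then analyze the construction, and finally treat exact recovery and swaps. Throughout, we use that the likelihood ratio between $\Omega'$ and $\Omega$ is a constant times $\exp(-\operatorname{tr}((\Omega'-\Omega)S)/2)$, also when auxiliary randomness is included.

The barrier rests on the following lemma. Its proof follows a path of precision matrices along which many edges become null, one after another.

**Lemma B.1 (Crossing).** *Let $(K_e)_e$ be positive, bounded statistics such that $\mathbb E_{\Omega'}[K_e\mid K_{-e}]\le1$ whenever $\Omega'\succ0$ and $\Omega'_e=0$. Fix $\Omega\succ0$ and $u\in[0,\infty)^p$, and put $\mathcal A(u):=\{\{i,j\}:|\Omega_{ij}|\le u_iu_j\}$. Then*

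$$
\mathbb E_\Omega\exp\Bigl(\frac12\sum_{e\in\mathcal A(u)}\log K_e-\frac12\sum_iu_i^2S_{ii}\Bigr)\le1.
$$

*Proof.* Fix $\varepsilon\in\{\pm1\}^p$ and let $v_i:=\varepsilon_iu_i$. Put $s_e:=-\operatorname{sign}\Omega_e$ on edges and $s_e:=1$ on other pairs. Define

$$
\mathcal A_\varepsilon:=\{\{i,j\}\in\mathcal A(u):\varepsilon_i\varepsilon_j=s_{ij}\}.
$$

For each pair in $\mathcal A_\varepsilon$, the corresponding entry of $\Omega+tvv^\top$ vanishes at some $t\in[0,1]$. Enumerate these pairs as $e_1,\dots,e_r$ with vanishing times $t_1\le\dots\le t_r$, and put $t_0:=0$. Let

$$
\Psi_l(t):=\mathbb E_\Omega\Bigl[\exp(-t\,v^\top Sv/2)\prod_{a\le l}K_{e_a}\Bigr].
$$

Each $\Psi_l$ is nonincreasing, because $S\succeq0$. Moreover, $\Psi_l(t)$ is the expectation of the product under $\Omega+tvv^\top$, times a positive factor that does not depend on $l$. The pair $e_l$ is null at time $t_l$, so

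$$
\Psi_l(t_l)\le\Psi_{l-1}(t_l)\le\Psi_{l-1}(t_{l-1}).
$$

Hence $\Psi_r(1)\le\Psi_0(0)=1$.

Now average over uniformly random $\varepsilon$. Each pair of $\mathcal A(u)$ lies in $\mathcal A_\varepsilon$ with probability $1/2$, and the average of $v^\top Sv$ is $\sum_iu_i^2S_{ii}$. Jensen's inequality in $\varepsilon$ gives the claim. ∎

*Proof of Theorem 3.1.* We first choose $u$. Since $H(z)$ has nonnegative entries, the constraint $\|H(z)\|\le n$ is equivalent to $H(z)\preceq nI$. It is strictly feasible, so Lagrange duality gives $Y\succeq0$ with

$$
\kappa=\frac n2\operatorname{tr}Y+\sum_{e\in\mathcal E}\Bigl(1-\frac{Y_e}{|\Omega_e|}\Bigr)_+.
$$

Put $u_i:=\sqrt{2Y_{ii}}$, and let $N$ be the number of pairs outside $\mathcal A(u)$. Each such pair has $|\Omega_{ij}|>u_iu_j\ge2Y_{ij}$ and so contributes at least $1/2$ to the sum. Therefore

$$
n\sum_iu_i^2+N\le4\kappa. \tag{3}
$$

Write $Q:=|\widehat{\mathcal E}|$. In each of the two cases, we find families $K^{(l)}$, $0\le l\le m$, that satisfy the hypothesis of Lemma B.1, and a random index $\hat l\le2Q$ with

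$$
\sum_{e\in\mathcal A(u)}\log K^{(\hat l)}_e\ge\gamma Q-\gamma'N. \tag{4}
$$

Here $\gamma,\gamma'>0$ depend only on $q$ and $\Gamma$.

*Case 1.* Define

$$
a_+:=\frac{1+\Gamma}{\Gamma(1+q)},\qquad a_-:=\frac{(1+\Gamma)q}{1+q}.
$$

Since $\Gamma q<1$, we have $a_-<1<a_+$. Also, $\Gamma a_++a_-=1+\Gamma$.

Let $T_l$ consist of the $l$ pairs with the largest $|W_e|$, with ties broken by a fixed order. For $e\in T_l$, set $K_e^{(l)}:=a_+$ if $W_e>0$ and $K_e^{(l)}:=a_-$ if $W_e<0$. Set $K_e^{(l)}:=1$ in all other cases. Both $T_l$ and $K^{(l)}_{-e}$ are functions of $(|W_e|,W_{-e})$, so $\Gamma$-fairness gives the hypothesis of Lemma B.1.

For $\hat l:=\#\{e:|W_e|\ge\hat t\}$, the set $T_{\hat l}$ contains $Q$ positive and at most $qQ$ negative statistics. Thus (4) holds with $\gamma':=\log a_+$ and $\gamma:=\log a_++q\log a_-$. The number $\gamma/(1+q)$ is the Kullback–Leibler divergence between Bernoulli laws with the distinct parameters $1/(1+q)$ and $\Gamma/(1+\Gamma)$, so $\gamma>0$.

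*Case 2.* Put $\lambda:=1/q-1$ and

$$
K_e^{(l)}:=\frac{1+\lambda\mathbf 1\{P_e\le ql/m\}}{1+\lambda ql/m}.
$$

Conditional validity gives the hypothesis of Lemma B.1. For $\hat l:=Q$, there are $Q$ p-values at or below $q\hat l/m$, and the logarithms of the denominators sum to at most $(1-q)Q$. Thus (4) holds with $\gamma':=\log(1/q)$ and $\gamma:=\log(1/q)-1+q>0$.

To conclude, let $Z_l$ be the exponential in Lemma B.1 for the family $K^{(l)}$. Then

$$
\mathbb E\frac{Z_{\hat l}}{(\hat l+1)(\hat l+2)}\le\sum_{l\ge0}\frac1{(l+1)(l+2)}=1.
$$

Two applications of Jensen's inequality give $\mathbb E\log Z_{\hat l}\le2\log(2\mathbb EQ+2)$. With (4) and $\mathbb ES_{ii}\le Mn$, this yields

$$
\gamma\,\mathbb EQ\le Mn\sum_iu_i^2+\gamma'N+4\log(2\mathbb EQ+2).
$$

The last term is at most $\gamma\,\mathbb EQ/2$ plus a constant that depends only on $\gamma$. Inequality (3) completes the proof. ∎

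We next construct the weights of Step 2.

**Lemma B.2 (Balanced weights).** *Let $|D|\le p^2/2$, and let $\mathcal G$ be an indexed family of nonempty subsets of $D$ such that each element lies in at most four of them. With $J=\lceil3\log p\rceil$, there are nonnegative weights that satisfy (W1)–(W3).*

*Proof.* For a single pair, let $[j,\pm]$, $0\le j\le J$, denote the point masses on $\{0,\dots,J\}\times\{\pm1\}$. Define

$$
b_0:=[0,+]+[1,-],\qquad b_j:=[j+1,-]-[j,-]\quad(1\le j<J),
$$

and $r_j:=[j,+]+[j,-]$ for $0\le j\le J$. Each of these signed measures gives the same total mass to the two signs. Moreover,

$$
\sum_{j=0}^{J-1}b_j=[0,+]+[J,-]. \tag{5}
$$

We call $(0,+)$ and $(J,-)$ the extreme states.

Put $B_G:=24(|G|+J)$ and $\omega_G:=2|\mathcal G|\,2^{|G|}$. For a subfamily $\mathcal I\subset\mathcal G$, let $U(\mathcal I)$ be its union, let $\omega_{\mathcal I}:=\prod_{G\in\mathcal I}\omega_G$, and let

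$$
\chi_{\mathcal I}(y):=\prod_{G\in\mathcal I}\mathbf 1\{B_G<y(G)\le B_G+|G|\}\prod_{G\notin\mathcal I}\mathbf 1\{y(G)\le B_G\}.
$$

Define

$$
\mu:=\sum_{\mathcal I\subset\mathcal G}\omega_{\mathcal I}\,\mu_{\mathcal I},\qquad
\mu_{\mathcal I}:=\sum_y\chi_{\mathcal I}(y)\bigotimes_{e\in U(\mathcal I)}r_{y_e}\otimes\bigotimes_{e\notin U(\mathcal I)}b_{y_e}.
$$

Here $y_e$ ranges over $\{0,\dots,J\}$ on $U(\mathcal I)$ and over $\{0,\dots,J-1\}$ elsewhere. Property (W1) holds for each tensor product, and hence for $\mu$.

*Support.* Fix $(x,\sigma)$. A vector $y$ can contribute to $\mu_{\mathcal I}(x,\sigma)$ only if $y_e=x_e$ on $U(\mathcal I)$ and $y_e\in\{x_e-1,x_e\}$ elsewhere. All terms therefore vanish unless

$$
x(G)\le B_G+|G|\quad\text{for every }G\in\mathcal G. \tag{6}
$$

This proves (W2).

*Positivity.* Assume (6), and put $\mathcal I_x:=\{G:x(G)>B_G\}$ and $U_x:=U(\mathcal I_x)$. Only subfamilies $\mathcal I\subset\mathcal I_x$ can contribute. For $G\notin\mathcal I_x$, the condition $y(G)\le B_G$ holds automatically, because $y\le x$. The remaining conditions in $\chi_{\mathcal I}$ involve only coordinates in $U_x$.

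We can thus sum over the coordinates outside $U_x$ by (5). It follows that $\mu(x,\sigma)=0$ unless every pair outside $U_x$ is in an extreme state. If they all are, then $\mu_{\mathcal I_x}(x,\sigma)=1$. For $\mathcal I\subsetneq\mathcal I_x$, counting the remaining choices of $y$ gives

$$
|\mu_{\mathcal I}(x,\sigma)|\le2^{|U_x\setminus U(\mathcal I)|}\le\prod_{G\in\mathcal I_x\setminus\mathcal I}2^{|G|}.
$$

Consequently,

$$
\Bigl|\frac{\mu(x,\sigma)}{\omega_{\mathcal I_x}}-1\Bigr|
\le\prod_{G\in\mathcal I_x}\Bigl(1+\frac{2^{|G|}}{\omega_G}\Bigr)-1
\le\exp(1/2)-1<1.
$$

So $0\le\mu(x,\sigma)\le2\omega_{\mathcal I_x}$ in all cases. If $\mathcal I_x=\emptyset$, then $\mu(x,\sigma)$ is the indicator that all states are extreme. In particular, $\mu(0,\mathbf 1)=1$.

*Total mass.* Group the states by $\mathcal I_x=\mathcal I$, and write $U=U(\mathcal I)$. The coordinates outside $U$ contribute a factor of at most

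$$
(1+\exp(-J))^{|D|}\le\exp(1/(2p)).
$$

Each pair lies in at most four groups, so $x(U)\ge\frac14\sum_{G\in\mathcal I}B_G$. Hence

$$
\exp(-x(U))\le\exp(-x(U)/2)\prod_{G\in\mathcal I}\exp(-B_G/8).
$$

The sum of $\exp(-x(U)/2)$ over all states on $U$ is at most $6^{|U|}\le\prod_{G\in\mathcal I}6^{|G|}$. With $\zeta_G:=\omega_G6^{|G|}\exp(-B_G/8)$, we obtain

$$
\sum_{x,\sigma}\mu(x,\sigma)\exp(-|x|)\le\exp\Bigl(\frac1{2p}\Bigr)\Bigl(1+2\Bigl(\prod_G(1+\zeta_G)-1\Bigr)\Bigr).
$$

Since $12<\exp(3)$, we have $\zeta_G\le2|\mathcal G|\exp(-3J)$. Since $|\mathcal G|\le4|D|\le2p^2$, it follows that $\sum_G\zeta_G\le8p^{-5}$. For $p\ge3$, the display is thus at most $(1+0.55/p)(1+0.21/p)\le1+1/p$. This proves (W3). ∎

*Proof of Theorem 3.2.* **Part 1.** Condition on $S_1$. The Wishart density of $S_2$ is proportional to $f(S_2)\exp(-\operatorname{tr}(\Omega S_2)/2)$. Multiply it by (2) and substitute $R:=S_2-\Delta(x)$. If $R\in\mathcal R$ and $\mu(x,\sigma)>0$, then $R+\Delta(x)\succ0$, so the constraint $S_2\succ0$ is automatic. On the event that a draw is made, $(R,x,\sigma)$ therefore has density proportional to

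$$
\mathbf 1\{R\in\mathcal R\}\,f(R)\exp(-\operatorname{tr}(\Omega R)/2)\cdot\mu(x,\sigma)\exp\Bigl(-\sum_{e\in D}\Omega_eh_ex_e\Bigr). \tag{7}
$$

If $e\in D$ is null, the last exponential does not involve $x_e$. Summing over $x_e$ and using (W1) shows that the law of $\sigma$ is invariant under flipping $\sigma_e$. If $e\notin D$ or no draw is made, then $W_e=0$. So $W$ is a sign-flip statistic.

**Part 2.** If $\theta>M$, then $\mathcal E_\theta=D=\emptyset$ and there is nothing to prove. Otherwise, $\log p/n\le M^2/C_0^2$. We choose $c_0$ small and then $C_0$ large, both depending only on $M$. Below, $C$ denotes absolute constants. We use three standard facts.

- For fixed $a\ne0$, the ratio $a^\top\Omega a/a^\top S_l^{-1}a$, $l\in\{1,2\}$, is chi-squared with $2k+2$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12).
- The smallest singular value of an $n'\times p$ standard Gaussian matrix is at least $\sqrt{n'}-\sqrt p-t$ with probability at least $1-\exp(-t^2/2)$ (Davidson and Szarek, 2001).
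- A symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $K$ has norm at most $CK\sqrt p$ with probability at least $3/4$ (Vershynin, 2018, Corollary 4.4.8).

Put $\widehat\Omega:=2kS_2^{-1}$. Apply the first fact and chi-squared tail bounds to the sums and differences of two coordinate vectors, and apply the second fact with $t=\sqrt{n'}/10$. With probability at least $1-2/p$,

$$
\max_e|\widetilde\Omega_e-\Omega_e|\le\frac\theta8,\qquad
\max_e|\widehat\Omega_e-\Omega_e|\le\frac\theta8,\qquad
\|S_2^{-1}\|\le\frac{60M}n. \tag{8}
$$

We work on this event. All candidates are edges, and all edges in $\mathcal E_\theta$ are candidates. Every candidate satisfies $|h_e|\le4/\theta$ and $\widehat\Omega_eh_e\ge15/7>2$. On $\mathcal E_\theta$, we also have $|h_e|\le4/|\Omega_e|$.

*Size of $D$.* Let $z$ attain $\kappa(\mathcal E_\theta)$, and put $c_1:=c_0/8$. Select each $e\in\mathcal E_\theta$ independently with probability $c_1z_e$, and consider the matrix with entries $4/|\Omega_e|$ on the selected pairs. Its mean has norm at most $L/2$. By the third fact, with probability at least $3/4$ it deviates from its mean by at most $C\sqrt p/\theta\le Cn/C_0\le L/2$.

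If $c_1\kappa(\mathcal E_\theta)\ge8$, Chebyshev's inequality shows that at least $c_1\kappa(\mathcal E_\theta)/2$ pairs are selected with probability at least $1/2$. Some selection has both properties. It is feasible in Step 1, since the norm of a nonnegative matrix is monotone in its entries. In all cases, therefore, $|D|\ge\lfloor c_1\kappa(\mathcal E_\theta)/8\rfloor$. If $\mathcal E_\theta=\mathcal E$ and $4\Lambda\le L$, then $\mathcal E$ itself is feasible and $D=\mathcal E$.

*Norm of the displacement.* Let $\mu(x,\sigma)>0$. We split $\Delta(x)$ into two parts.

The first part consists of the pairs that lie in no group $G_{i,0}$. By (W2), summing over those pairs at node $i$ gives

$$
\sum_jx_{ij}w_{ij}\le\sum_{r\ge1}25(|G_{i,r}|+J)\,2^{1-r}\frac LJ\le25(4L+2L)=150L.
$$

The entrywise absolute value of this part thus maps the positive vector $\pi$ to at most $150L\pi$. Hence this part has norm at most $150L$.

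For the second part, define $V_{ij}:=x_{ij}\mathbf 1\{\{i,j\}\in G_{i,0}\}$. Since $|G_{i,0}|\le2J$, the row sums of $V$ are at most $75J$. The column sums are at most $25(p+J)$, by (W2) for the group of all pairs at a node. So $\|V\|\le44\sqrt{J(p+J)}$. The second part is bounded entrywise in absolute value by $(4/\theta)(V+V^\top)$. Altogether,

$$
\|\Delta(x)\|\le150c_0n+\frac{C\sqrt{p\log p}}\theta\le\Bigl(150c_0+\frac C{C_0}\Bigr)n\le\frac n{120M}.
$$

*Membership in $\mathcal R$.* By (8), the matrix $S_2^{-1/2}\Delta(x)S_2^{-1/2}$ has norm at most $1/2$. Applying $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, to its eigenvalues gives

$$
\begin{aligned}
\log\frac{f(S_2+\Delta(x))}{f(S_2)}
&\ge\sum_{e\in D}\widehat\Omega_eh_ex_e-2k\|S_2^{-1}\|^2\sum_{e\in D}h_e^2x_e^2\\
&\ge\Bigl(2-\frac{CM^2J}{n\theta^2}\Bigr)|x|\ \ge\ |x|.
\end{aligned}
$$

Thus $S_2\in\mathcal R$. By (2), the state $(0,\mathbf 1)$ is then drawn with probability $(1+1/p)^{-1}$. The overall success probability is at least $(1-2/p)/(1+1/p)\ge1-3/p$. ∎

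We now turn to the limits of exact recovery.

*Proof of Theorem 3.3.* **Part 1.** Fix $e=\{i,j\}$ and a set $B$ of $n$ other nodes. The matrix $X_B$ is almost surely invertible, so $S_{ij}=S_{iB}S_{BB}^{-1}S_{Bj}$. Thus $S$ is almost surely a function of its other entries $S_{-e}$.

Let $g$ be bounded and odd in the coordinate $e$. By sufficiency, $\mathbb E[g(W)\mid S]=\psi(S_{-e})$ for a bounded function $\psi$ that does not depend on $\Omega$. Its mean is zero whenever $\Omega_e=0$. These null laws form an exponential family in $S_{-e}$ with an open natural parameter set, so $\psi=0$ almost surely by uniqueness of Laplace transforms.

All laws in the model are mutually absolutely continuous, so $\mathbb E_\Omega g(W)=0$ for every $\Omega$. Hence every entry of $W$ can be flipped under every $\Omega$. The FDR guarantee of KO+, applied with all pairs regarded as null, gives $\mathbb P(\widehat{\mathcal E}\ne\emptyset)\le q$.

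**Part 2.** Let $u\ge0$ be a unit Perron vector of $H(\mathbf 1)$, so that $\sum_{\{i,j\}\in\mathcal E}u_iu_j/|\Omega_{ij}|=\Lambda/2$. By averaging over signs, there is a vector $v$ with $|v_i|=u_i$ such that the set $\mathcal A:=\{\{i,j\}:\Omega_{ij}v_iv_j<0\}$ satisfies

$$
\sum_{e\in\mathcal A}\frac1{t_e}\ge\frac\Lambda4,\qquad\text{where }t_{ij}:=\frac{|\Omega_{ij}|}{u_iu_j}\ge\frac2n.
$$

Put $\Pi:=\prod_{e\in\mathcal E}\operatorname{sign}W_e$ and

$$
\Phi(t):=\mathbb E_\Omega\bigl[\Pi\exp(-t\,v^\top Sv/2)\bigr].
$$

The function $\Phi$ is holomorphic and bounded by one on $\{\operatorname{Re}t>0\}$.

The map $\Omega'\mapsto\mathbb E_{\Omega'}\Pi$ is real analytic and vanishes whenever $\Omega'_e=0$ for some $e\in\mathcal E$. At a point where several of these entries vanish, its Taylor series is therefore divisible by their product. For $t>0$, the value $\Phi(t)$ is a positive analytic multiple of $\mathbb E_{\Omega+tvv^\top}\Pi$. So the numbers $t_e$, $e\in\mathcal A$, are zeros of $\Phi$, counted with multiplicity.

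Dividing a bounded holomorphic function by Blaschke factors of its zeros does not increase its supremum (Garnett, 1981, Chapter II). At $s:=1/(4Mn)<\min_et_e$, this gives

$$
|\Phi(s)|\le\prod_{e\in\mathcal A}\frac{t_e-s}{t_e+s}\le\exp\Bigl(-2s\sum_{e\in\mathcal A}\frac1{t_e}\Bigr)\le\exp(-2).
$$

On the other hand, $|\Phi(s)-\mathbb E\Pi|\le s\,\mathbb E[v^\top Sv]/2\le1/8$. Therefore

$$
2\,\mathbb P(W_e>0\text{ for all }e\in\mathcal E)-1\le\mathbb E\Pi\le\exp(-2)+\tfrac18<\tfrac13.\qquad∎
$$

*Proof of Theorem 3.4.* **Part 1.** The map $\tau_e$ preserves the law of $\xi$ under the identity matrix and under every $\Omega'$ with $\Omega'_e=0$. It therefore preserves their likelihood ratio, and hence $\operatorname{tr}((\Omega'-I)S)$, almost surely. Varying $\Omega'$ over a suitable finite set shows that $\tau_e$ changes no entry of $S$ other than $S_e$.

Put $\widetilde S_e:=S_e(\tau_e\xi)$ and $\delta_e:=|S_e-\widetilde S_e|$. Since the involutions commute, the orbit of $\xi$ realizes every choice between $S_e$ and $\widetilde S_e$. All these matrices are almost surely positive semidefinite. So, for every $\varepsilon\in\{\pm1\}^p$,

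$$
0\le\operatorname{tr}S+2\sum_{\{i,j\}}\min\{\varepsilon_i\varepsilon_jS_{ij},\ \varepsilon_i\varepsilon_j\widetilde S_{ij}\}.
$$

Averaging over $\varepsilon$ gives $\sum_e\delta_e\le\operatorname{tr}S$.

Under the identity matrix, $\xi$ is conditionally uniform on its orbit. Under $\Omega$, this law is tilted by $\exp(-\sum_e\Omega_eS_e)$. Given the orbit, the signs of the nonzero $W_e$ are thus independent, with odds at most $\exp(|\Omega_e|\delta_e)$ of being positive.

Write $\bar\rho:=\max_e|\Omega_e|$. The function $t\mapsto\log(1+\exp(-t))$ is convex and decreasing. The conditional probability that all edges have positive signs is therefore at most

$$
\prod_{e\in\mathcal E}\frac1{1+\exp(-\bar\rho\delta_e)}\le\Bigl(1+\exp\bigl(-\bar\rho\operatorname{tr}S/|\mathcal E|\bigr)\Bigr)^{-|\mathcal E|}.
$$

By Markov's inequality, $\operatorname{tr}S\le4Mnp$ with probability at least $3/4$. On that event, the bound is at most $(1+|\mathcal E|^{-1/2})^{-|\mathcal E|}\le1/(1+\sqrt2)$. Finally, $1/4+1/(1+\sqrt2)<2/3$.

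**Part 2.** Run the strategy with the budget $L/J$ in Step 1 and with no groups in Step 2. Then $\mu$ is the indicator that all states are extreme, and $\|\Delta(x)\|\le L$ on its support. The proof of Theorem 3.2 applies and gives $W=\mathbf 1_{\mathcal E}$ with probability at least $1-3/p$ if $\mathcal E_\theta=\mathcal E$ and $4\Lambda\le L/J$.

To see that this statistic is swap-based, let $\xi$ record the data outside the second subsample, together with $(R,x)$ if a draw is made and with $S_2$ otherwise. Let $\tau_e$ replace $x_e$ by $J-x_e$ if a draw is made and $e\in D$, and let it act trivially otherwise. These maps are commuting involutions, and $\tau_e$ negates exactly $W_e$. By (7), it preserves the law of $\xi$ when $\Omega_e=0$. ∎

*Proof of Corollary 3.5.* **Part 1.** We have $\sum_e\Omega_e^2\le M^2p/2$. Taking $t=n^{-1/3}$ in (1) gives $\kappa\le(1+M^2)pn^{2/3}/2$, and Theorem 3.1 gives the bound.

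For attainment, take a Hadamard network with $p\le n/4$ and with $d$ the largest power of two such that $2d^{3/2}\le cn$. Then $\Lambda=2d^{3/2}\le cn$, and $1/(2\sqrt d)\ge\theta$ for large $n$. By Theorem 3.2, KO+ recovers all $pd/2\asymp pn^{2/3}$ edges with probability at least $1-3/p$.

**Part 2.** Here $d/(2\rho)\le\Lambda\le d/\rho$. The constant vector $z_e=\min\{1,n\rho/d\}$ is feasible, and (1) with $t=2\rho$ gives $\kappa\le np\rho$. Hence $\kappa\asymp|\mathcal E|\min\{1,n\rho/d\}$. This is at least a constant times $p$, so for large $p$ the set $D$ in Theorem 3.2 has at least $1/q$ elements. Theorems 3.1 and 3.2 now give the order of the optimal power.

Theorem 3.2 and part 2 of Theorem 3.3 give the threshold $d/\rho$. Since $|\mathcal E|=pd/2$ and $\log|\mathcal E|\asymp\log p$, Theorem 3.4 gives the threshold $d\log p/\rho$. ∎
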